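# Node-Private Graph Coloring with Nearly the Chromatic Number of Colors

Claude

*Autonomous unpublished manuscript*

## Abstract

Published algorithms for differentially private graph coloring protect single edges, leave some edges monochromatic, and use palettes that grow with the density of the graph. We show that all three limitations can be removed when each vertex is told only its own color. Under joint $(\epsilon,\delta)$-node privacy, every $n$-vertex graph of chromatic number $\chi$ can be properly colored with $O(\epsilon^{-2}\chi\log(2\chi)\log n\log(1/\delta))$ colors.

This is close to optimal. For fixed $\chi\ge2$, fixed small $\epsilon$ and $\delta=n^{-2}$, the best palette size lies between $\Omega(\log^2 n/\log\log n)$ and $O(\log^2 n)$. The factor $\chi/\epsilon^2$ is necessary up to logarithms, and $\delta=0$ forces $\Omega(n)$ colors on bipartite graphs.

We also give a polynomial-time algorithm with the same privacy guarantee that attains the Karger–Motwani–Sudan exponent. It colors $\chi$-colorable $d$-inductive graphs with $d^{1-2/\chi+o(1)}\cdot\mathrm{poly}(\log(n/\delta)/\epsilon)$ colors, and bipartite graphs with polylogarithmically many.

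## 1 Introduction

Graph coloring asks for a partition of the vertices into few independent sets. In scheduling and frequency assignment, the vertices are participants, the edges are conflicts, and the colors are time slots or channels. The conflicts may be sensitive, and the assignment carries information about them.

Christiansen, Rotenberg, Steiner and Vlieghe [2] and Xie, Wu, Nguyen and Srinivasan [18] study this problem under edge differential privacy. Both obtain about $\Delta/\log n$ colors, where $\Delta$ is the maximum degree, and let each vertex share its color with logarithmically many neighbors. Three gaps separate these results from the original problem:

- The coloring is not proper, so the schedule contains conflicts.
- Only one edge is protected. Xie et al. set aside node privacy, which protects all conflicts of a participant, as infeasible.
- The palette can be almost linear in $n$ on a bipartite graph.

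The arguments against proper colorings and node privacy assume that the observer sees the color of the vertex being protected. A scheduler, however, only has to tell each participant their own slot. The standard notion for this situation is *joint* differential privacy [15]: the outputs of everyone other than $u$, taken together, must reveal little about the data of $u$. We take that data to be the whole neighborhood of $u$, and ask how many colors a proper coloring then needs.

**Our Contributions.**

- Algorithm 1 is jointly node-private, always proper, and uses $O(\epsilon^{-2}\chi\log(2\chi)\log n\log(1/\delta))$ colors with high probability (Theorems 3.1 and 3.3). It needs no knowledge of $\chi$ and no degree bound. It takes exponential time in general, as expected for a polylogarithmic approximation of $\chi$.
- Algorithm 2 has the same privacy guarantee and runs in polynomial time. It properly colors $\chi$-colorable $d$-inductive graphs with $d^{1-2/\chi+o(1)}$ colors, up to polylogarithmic factors (Theorems 3.4 and 3.7). Stopped before its last step, it gives a defective coloring that can be published in full under edge privacy.
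- We prove lower bounds against all jointly node-private algorithms (Theorem 4.1). They show that the factors $\chi$, $\log n$, $\log(1/\delta)$ and $\epsilon^{-2}$ in the first result are each nearly necessary.

Algorithm 1 draws each color class from the hard-core model on the uncolored vertices. Composing the privacy of its rounds would give a palette quadratic in $\chi$. We instead average over the hidden round in which the protected vertex is colored. The likelihood ratio then becomes a martingale whose variance does not depend on the number of rounds.

Algorithm 2 first releases a very noisy copy of a vector coloring. Each vertex then reconstructs its own vector from the noisy vectors of its neighbors. A trace penalty in the semidefinite program makes these separate reconstructions agree with each other.

### 1.1 Related Work

The closest works are [2, 18], compared with our results in Table 1. Dhulipala et al. [3] give edge-private defective colorings with palettes governed by arboricity. Joint privacy was introduced by Kearns et al. [15], and developed for allocations and convex programs by Hsu et al. [12, 13]. Those results need large supplies or slack in the constraints, and a coloring constraint has no slack. Dinitz et al. [4] study locally decoded matchings under edge privacy.

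Several of our tools come from earlier work.

- Charging privacy loss to the chance that an element is removed goes back to the set cover algorithm of Gupta et al. [10].
- Yoneda and Yoneda [19] use the hard-core model on $\chi$-colorable graphs for online coloring with random arrivals.
- Stabilizing a semidefinite program by a log-determinant and releasing Gaussian samples is due to Eliáš, Kapralov, Kulkarni and Lee [8], under edge privacy. See also [9].
- Noisy neighborhood sums are used in private graph learning [17].
- Our rounding follows Karger, Motwani and Sudan [14], who obtain $\tilde O(\Delta^{1-2/\chi})$ colors without privacy.
- The lower bounds adapt the recursive trees of online coloring [11] and the fingerprinting method [1, 6].

**Table 1: Comparison with earlier bounds.** Here "polylog" means $(\log(n/\delta)/\epsilon)^{O(1)}$.

| Method | Privacy | Defectiveness | Palette |
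|---|---|---|---|
| Christiansen et al. [2] | edge, pure | $O(\log n)$ | $O(\Delta/\log n+1/\epsilon)$ |
| Xie et al. [18] | edge, pure | $O(\log n/\epsilon)$ | $O(\Delta/\log n+1/\epsilon)$ |
| Algorithm 1 | joint node, $\delta>0$ | $0$ | $O(\epsilon^{-2}\chi\log(2\chi)\log n\log\frac1\delta)$ |
| Algorithm 2 | joint node, $\delta>0$ | $0$ | $d^{1-2/\chi+o(1)}\cdot$ polylog |
| Labels of Algorithm 2 | edge, $\delta>0$ | polylog | $d^{1-2/\chi+o(1)}\cdot$ polylog |

## 2 Preliminaries

### 2.1 Privacy and Probability Tools

Write $P\approx_{\epsilon,\delta}Q$ if $P(S)\le e^\epsilon Q(S)+\delta$ and $Q(S)\le e^\epsilon P(S)+\delta$ for every event $S$. The vertex set $V$ is public, with $|V|=n\ge2$. For a coloring $c$, let $c_{-u}$ be its restriction to $V\setminus\{u\}$.

**Definition 2.1.** A coloring algorithm $M$ is *jointly $(\epsilon,\delta)$-node-private* if $M(G)_{-u}\approx_{\epsilon,\delta}M(G')_{-u}$ whenever $G$ and $G'$ differ only in edges incident to $u$. It is *$(\epsilon,\delta)$-edge-private* if $M(G)\approx_{\epsilon,\delta}M(G')$ whenever $G$ and $G'$ differ in one edge.

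**Lemma 2.2 (Standard properties, see [5]).**

1. The relation $\approx_{\epsilon,\delta}$ survives post-processing. If it holds between every member of one family of laws and every member of another, it holds between their mixtures.
2. If two $N$-step processes have next-step laws satisfying $\approx_{\epsilon,\delta}$ after every common history, their full laws satisfy $\approx_{N\epsilon,N\delta}$.
3. If $P_0\approx_{\epsilon,\delta}\cdots\approx_{\epsilon,\delta}P_k$, then $P_0(S)\le e^{k\epsilon}(P_k(S)+k\delta)$.

**Lemma 2.3 (Nearby Gaussians).** Let $P,Q$ be nondegenerate Gaussian laws that have equal covariances or are both centered. If $\mathrm{KL}(P\|Q)\le\theta\le1$ and $0<\beta\le1/2$, then $P\approx_{O(\sqrt\theta\ln(1/\beta)),\,\beta}Q$.

*Proof.* With equal covariances, the log-likelihood ratio is Gaussian under either law, with mean and variance $O(\theta)$.

In the centered case, change coordinates so that $Q=N(0,I)$ and $P=N(0,\mathrm{diag}(\mu))$. Then $\sum_i(\mu_i-1-\ln\mu_i)\le2\theta$, so the $\mu_i$ are bounded away from zero and $\sum_i(\mu_i-1)^2=O(\theta)$. Under either law the log-likelihood ratio has the form $O(\theta)+\sum_i a_i(Z_i^2-1)$, with independent standard normals $Z_i$ and $\|a\|_2=O(\sqrt\theta)$.

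In both cases, Bernstein's inequality bounds its absolute value by $O(\sqrt\theta\ln(1/\beta))$ except with probability $\beta$. ∎

### 2.2 Colorings and the Hard-Core Model

A coloring has *defectiveness* at most $k$ if every vertex shares its color with at most $k$ neighbors. It is *proper* if $k=0$. A graph is *$d$-inductive* if its vertices can be ordered so that each has at most $d$ earlier neighbors. All its subgraphs then have average degree at most $2d$. Every graph is $\Delta$-inductive.

The *hard-core model* with fugacity $\lambda$ draws an independent set $I$, possibly empty, with probability proportional to $\lambda^{|I|}$.

**Lemma 2.4 ([7]).** If the maximum degree is at most $\Delta$ and $\lambda\le1/(2\Delta)$, an independent set whose law is within total variation distance $\beta$ of the hard-core model can be sampled in time $\mathrm{poly}(n,\log(1/\beta))$.

### 2.3 Notation

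We write $N_H(v)$ for the neighborhood of $v$ in $H$, and $G^u$ for $G$ with all edges at $u$ removed. Asymptotic notation hides absolute constants. Running times assume real arithmetic and exact Gaussian sampling, as in [9]. In Section 3 we take $0<\epsilon\le1$ and $0<\delta\le1/2$.

## 3 Private proper coloring

### 3.1 Iterative hard-core sampling algorithm

> **Algorithm 1.** Input: a graph $G$ and a fugacity $\lambda>0$.
>
> 1. Set $R\gets V$.
> 2. For $t=1,2,\dots$, until $R$ is empty: draw $I_t$ from the hard-core model on $G[R]$, give its vertices color $t$, and set $R\gets R\setminus I_t$.

The algorithm stops almost surely, and its output is proper. Colors are round numbers, and they are not renumbered when a round is empty.

#### 3.1.1 Privacy Analysis

**Theorem 3.1.** If $\lambda\le\epsilon^2/(36\ln(3/\delta))$, then Algorithm 1 is jointly $(\epsilon,\delta)$-node-private.

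*Proof.* Fix $u$. Let $P$ be the law of $c_{-u}$ on input $G$, and let $Q$ be the law of the output on $G-u$. The law $Q$ does not depend on the edges at $u$.

An outcome is a sequence $(A_1,A_2,\dots)$ of independent sets partitioning $V\setminus\{u\}$. Given $A_1,\dots,A_{t-1}$, let $Q_t$ be the hard-core law on the remaining vertices of $G-u$. Define
$$
f_t=\mathbf 1[A_t\cap N_G(u)=\emptyset],\qquad q_t=\mathbb E_{Q_t}f_t,\qquad S_t=\prod_{s\le t}\frac1{1+\lambda q_s},\qquad w_t=\lambda S_t .
$$
Both $q_t$ and $w_t$ are determined by $A_1,\dots,A_{t-1}$.

If $u$ is uncolored at the start of round $t$, its presence multiplies the partition function by $1+\lambda q_t$. Conditionally on the past, we then have
$$
\Pr[I_t=A_t]=\frac{Q_t(A_t)}{1+\lambda q_t},\qquad \Pr[I_t=A_t\cup\{u\}]=\frac{\lambda f_t\,Q_t(A_t)}{1+\lambda q_t}.
$$
After $u$ is colored, the rounds follow $Q_t$ exactly. Summing over the round in which $u$ is colored gives the likelihood ratio
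$$
L:=\frac{P(A_1,A_2,\dots)}{Q(A_1,A_2,\dots)}=\sum_{t\ge1}w_tf_t .
$$

Now $w_tq_t=S_{t-1}-S_t$. Also $S_t\to0$, because $q_t=1$ once all other vertices are colored. Hence $\sum_tw_tq_t=1$, and so
$$
L-1=\sum_t w_t(f_t-q_t),\qquad 0\le w_t\le\lambda,\qquad \sum_tw_t^2q_t\le\lambda. \tag{1}
$$

Let $|\theta|\le1/\lambda$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$
\mathbb E_Q\big[e^{\theta w_t(f_t-q_t)}\mid A_1,\dots,A_{t-1}\big]\le e^{\theta^2w_t^2q_t}.
$$
Thus $\exp\big(\sum_{s\le t}[\theta w_s(f_s-q_s)-\theta^2w_s^2q_s]\big)$ is a supermartingale under $Q$. Fatou's lemma and (1) give $\mathbb E_Qe^{\theta(L-1)}\le e^{\theta^2\lambda}$.

Set $\gamma=\epsilon/3$ and use $\theta=\pm\gamma/(2\lambda)$, so that $1\le|\theta|\le1/\lambda$. Since $x_+\le e^{|\theta|x}$, both $\mathbb E_Q(L-1-\gamma)_+$ and $\mathbb E_Q(1-\gamma-L)_+$ are at most $e^{-\gamma^2/(4\lambda)}\le\delta/3$. Every event $S$ therefore satisfies
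$$
(1-\gamma)Q(S)-\delta/3\le P(S)\le(1+\gamma)Q(S)+\delta/3 .
$$
The same holds for the law $P'$ on any $G'$ that differs from $G$ only at $u$. As $\frac{1+\gamma}{1-\gamma}\le1+\epsilon\le2$, we get $P(S)\le e^\epsilon P'(S)+\delta$. ∎

#### 3.1.2 Utility Analysis

**Lemma 3.2.** On a $\chi$-colorable graph with $m$ vertices, a hard-core sample with $\lambda\le1$ has expected size at least $\lambda m/(4\chi\ln(4\chi))$.

*Proof.* Let $Z(x)=\sum_Ix^{|I|}$. The function $\ln Z$ is convex in $\ln x$, and its derivative with respect to $\ln x$ is the expected size at fugacity $x$. Therefore
$$
\mathbb E|I|\cdot\ln(4\chi)\ge\ln Z(\lambda)-\ln Z\big(\lambda/(4\chi)\big).
$$
The subsets of a largest color class give $Z(\lambda)\ge(1+\lambda)^{m/\chi}\ge e^{\lambda m/(2\chi)}$. Counting all subsets gives $Z(\lambda/(4\chi))\le e^{\lambda m/(4\chi)}$. ∎

**Theorem 3.3.** Let $\lambda\le1$ and let $G$ have chromatic number $\chi$. With probability at least $1-\beta$, Algorithm 1 stops within
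$$
\big\lceil 4\lambda^{-1}\chi\ln(4\chi)\ln(n/\beta)\big\rceil
$$
rounds. For $\lambda=\epsilon^2/(36\ln(3/\delta))$ and $\beta=1/n$, it uses $O(\epsilon^{-2}\chi\log(2\chi)\log n\log(1/\delta))$ colors.

*Proof.* By Lemma 3.2, each round multiplies $\mathbb E|R|$ by at most $1-\lambda/(4\chi\ln(4\chi))$. After the stated number of rounds, $\mathbb E|R|\le\beta$. ∎

**Remark.** These proofs use only three facts: singletons are feasible, subsets of feasible sets are feasible, and the feasibility of a set depends only on its members' data. They apply to any such partition problem, including hypergraph coloring and bin packing, with $\chi$ replaced by the optimal number of parts.

Hard-core sampling is intractable in general when degrees are large. Our second algorithm first splits the graph into classes of polylogarithmic degree.

### 3.2 Polynomial-time splitting algorithm

The algorithm takes public parameters $\chi\ge2$ and $3\le d\le n$. Only its utility depends on $G$ being $\chi$-colorable and $d$-inductive. For a sufficiently large absolute constant $c_0$, put
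$$
\Lambda=(\ln(n/\delta)/\epsilon)^{c_0},\qquad D_*=\Lambda^{500},\qquad\rho=\frac1{\chi-1},\qquad\alpha=1-\frac2\chi .
$$
We have not optimized the exponents. If $D_*\ge n$, give each vertex its own color. From now on assume $D_*<n$.

Vertices carry *labels* and may be *active*. At any time, $H$ is the graph on the active vertices formed by the edges of $G$ whose endpoints have equal labels. We use two subroutines.

**Trim$(D)$.** For $j=\lceil\log_2n\rceil,\dots,0$, perform the following step with $D_j=2^jD$. Each active $v$ draws $Z_v\sim N(0,D_j^2/\Lambda^2)$, clipped to $[-D_j/4,D_j/4]$. All $v$ with $\deg_H(v)+Z_v>3D_j/4$ are deactivated.

The maximum degree of $H$ is always at most $2D_j$ before step $j$ and at most $D_j$ after it. A vertex of degree at most $D/2$ is never deactivated.

**Split$(D)$.** This is called when $H$ has maximum degree at most $D$, with $D\ge D_*$. Put $\kappa=D^{-1/50}\le\Lambda^{-10}$, $r=\lceil\kappa^{-7}\rceil$ and $\eta=\kappa^{12}$. For matrices $X\succeq0$ indexed by the active vertices and satisfying $X_{vv}\le1$, define
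$$
\Phi(X)=\kappa\operatorname{tr}X+\frac1D\sum_{vw\in E(H)}(X_{vw}+\rho)^2 .
$$

1. *Noisy vectors.* Find a feasible $X$ minimizing the convex function $\Phi(X)-(\kappa^3/\eta)\ln\det(I+\eta X)$ up to additive error $\kappa^3$. Draw vectors $g_v\in\mathbb R^r$ whose $r$ coordinate vectors $(g_{v,i})_v$ are independent samples of $N(0,(I+\eta X)/(\eta r))$.

2. *Reconstruction.* Replace $g_w$ by $0$ whenever $\|g_w\|>2\kappa^{-6}$. For each active $v$, form the $(r+1)\times(r+1)$ matrix
$$
\widehat Q_v=\frac1D\sum_{w\in N_H(v)}\Big[(g_w,1)(g_w,1)^{\top}-\frac{J}{\eta r}\Big]+W_v .
$$
Here $J=\mathrm{diag}(1,\dots,1,0)$, and $W_v$ has independent $N(0,\kappa^{24})$ entries. Let $b_v$ minimize $\hat f_v(x)=\kappa\|x\|^2+(x,\rho)^\top\widehat Q_v(x,\rho)$ over $\|x\|\le1$, up to additive error $\kappa^3$. This is a trust-region problem, solvable in polynomial time [16].

3. *Rounding.* Put
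$$
\gamma=\kappa^{1/4},\qquad a=\frac{1-\rho+\gamma}{1+\rho-\gamma},\qquad \tau=\sqrt{a\ln(1/\kappa)},\qquad B=\Big\lceil\frac1{\Pr[N(0,1)\ge\tau]}\Big\rceil .
$$
Draw shared standard Gaussian vectors $\xi_1,\dots,\xi_B\in\mathbb R^r$ and independent standard normals $\zeta_{v,i}$. Vertex $v$ appends to its label the least $i$ with
$$
\langle\xi_i,b_v\rangle+\sqrt{1-\|b_v\|^2}\,\zeta_{v,i}\ge\tau .
$$
If there is no such $i$, it is deactivated.

Let $D^+=c_1(1+\tau)\sqrt\kappa\,D$, where $c_1$ is an absolute constant fixed in Lemma 3.6. For large $c_0$ we have $D^+\le D^{0.995}$. Starting from $\max(16d,D_*)$, the map $D\mapsto\max(D^+,D_*)$ therefore reaches $D_*$ after $\ell=O(\log\log d)$ applications.

> **Algorithm 2.** Input: $G,\chi,d,\epsilon,\delta$.
>
> 1. Set $U\gets V$. For each pass $i=1,\dots,\Gamma$, where $\Gamma=\lceil2\cdot4^{\ell+1}\ln n\rceil$:
>    - Make $U$ the active set and give its vertices the label $(i)$.
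>    - Set $D\gets\max(16d,D_*)$ and run Trim$(D)$.
>    - While $D>D_*$: run Split$(D)$, set $D\gets\max(D^+,D_*)$, and run Trim$(D)$.
>    - The active vertices keep their labels permanently and leave $U$.
> 2. Give each vertex still in $U$ its own name as a label. Let $H^*$ consist of the edges of $G$ whose endpoints have equal labels.
> 3. Run Algorithm 1 on $H^*$ with $\lambda=1/(2D_*)$ for $\lceil D_*^3\rceil$ rounds. Use Lemma 2.4, with total sampling error at most $e^{-2\Lambda}$. The color of a vertex is its pair (label, round). An uncolored vertex uses its own name as its color.

The graph $H^*$ always has maximum degree at most $D_*$. So the labels have defectiveness at most $D_*$, the running time is polynomial, and the final coloring is proper.

#### 3.2.1 Privacy Analysis

**Theorem 3.4.** Algorithm 2 is jointly $(\epsilon,\delta)$-node-private. Its full vector of labels is also $(\epsilon,\delta)$-edge-private.

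*Proof.* Let $G,G'$ differ only at $u$. Give the observer the shared vectors $\xi_i$, and the labels, statuses, vectors $g_v$, matrices $\widehat Q_v$ and final colors of all $v\ne u$. After a common history of this view, $H-u$ is the same in both executions.

We show that the next part of the view satisfies $\approx_{1/\Lambda,\,e^{-\Lambda}}$, whatever the two hidden states of $u$ are. By Lemma 2.2(3), it suffices to connect the two laws by at most three comparisons with parameters $(\Lambda^{-2},e^{-2\Lambda})$. By Lemma 2.3, a divergence of at most $\Lambda^{-7}$ between Gaussians gives one such comparison.

*A step of Trim.* In each execution, $u$ has degree at most $2D_j$. The degree vectors of the other vertices thus differ by at most $2\sqrt{D_j}$ in Euclidean norm. Without clipping, the divergence is at most $2\Lambda^2/D_j$. Clipping changes each law by at most $2ne^{-\Lambda^2/32}\le e^{-2\Lambda}$ in total variation.

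*Noisy vectors.* Let $h$ be the regularized objective for $H-u$, and let $Y_0$ be its minimizer. Let $Y$ be the restriction of $X$ to the active vertices other than $u$. We claim that
$$
h(Y)\le h(Y_0)+2. \tag{2}
$$
This is immediate if $u$ is inactive. Otherwise, padding $Y_0$ with zeros gives a feasible point of value at most $h(Y_0)+\deg_H(u)\rho^2/D\le h(Y_0)+1$. The value at $X$ is at least $h(Y)-\kappa^3$, because the terms of $\Phi$ involving $u$ are nonnegative and $\det(I+\eta X)\le(1+\eta)\det(I+\eta Y)$. Since $X$ is optimal up to $\kappa^3$, (2) follows.

The Bregman divergence of $-\ln\det$ is twice the KL divergence of the corresponding centered Gaussians. Convexity of $\Phi$ and first-order optimality of $Y_0$ therefore give
$$
h(Y)-h(Y_0)\ge\frac{2\kappa^3}{\eta}\,\mathrm{KL}\big(N(0,I+\eta Y)\,\|\,N(0,I+\eta Y_0)\big).
$$
For $r$ samples, the divergence is at most $r\eta/\kappa^3\le2\kappa^2$. Both executions are compared with the same $Y_0$.

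*Reconstruction.* Each bracketed summand has Frobenius norm at most $6\kappa^{-12}$, and $u$ contributes to at most $D$ matrices. The means of $(\widehat Q_v)_{v\ne u}$ thus differ by at most $12\kappa^{-12}/\sqrt D=12\kappa^{13}$. The noise has standard deviation $\kappa^{12}$, so the divergence is at most $72\kappa^2$.

*Rounding and Step 3.* Rounding is post-processing of the view. Step 3 is covered by Theorem 3.1, together with one comparison on each side for the sampling error.

There are $N=O(\Gamma(\ell+1)\log n)=(\ln 2n)^{O(1)}$ steps, with an exponent independent of $c_0$. Lemma 2.2(1) removes the conditioning on the state of $u$. Lemma 2.2(2) then gives parameters $(N/\Lambda,Ne^{-\Lambda})$, which are at most $(\epsilon,\delta)$ for large $c_0$.

For edge privacy, include every vertex in the view and stop after Step 2. One edge changes two degrees, changes $\Phi$ by at most $4/D$ everywhere, and changes two bracketed summands. The same bounds apply, with $h$ in (2) taken to be the objective without that edge. ∎

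#### 3.2.2 Utility Analysis

In the next two lemmas, $H$ is a fixed $\chi$-colorable graph with $m\ge1$ vertices and maximum degree at most $D$.

**Lemma 3.5.** The vectors computed by Split$(D)$ satisfy
$$
\mathbb E\sum_{vw\in E(H)}(\langle b_v,b_w\rangle+\rho)^2=O(\kappa mD).
$$

*Proof.* Let $\mathrm{OPT}=\min\Phi$. Mapping the color classes to the unit vectors of a regular simplex shows that $\mathrm{OPT}\le\kappa m$. Since $0\le\ln\det(I+\eta X)\le\eta m$ on the feasible set, $\Phi(X)\le\mathrm{OPT}+2\kappa^3m$.

We first identify the signal in the noisy vectors. Write $g_v=s_v+z_v$, where the coordinate vectors of $s$ are independent $N(0,X/r)$ samples and the $z_v\sim N(0,I/(\eta r))$ are independent of each other and of $s$. Let $\mathcal G$ be the event that no $g_v$ is replaced by $0$ and that $|\langle s_v,s_w\rangle-X_{vw}|\le\kappa^3$ for all $v,w$. By Bernstein's inequality,
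$$
\Pr[\mathcal G^c]\le O(n^2)e^{-\Omega(r\kappa^6)}\le\kappa .
$$
The event $\mathcal G^c$ therefore contributes $O(\kappa mD)$ to the expectation.

On $\mathcal G$, the vectors $y_v=s_v/\sqrt{1+\kappa^3}$ lie in the unit ball. For any family of vectors in the unit ball, let $\Psi$ be the value of $\Phi$ at its Gram matrix. Then $\Psi\ge\mathrm{OPT}$ everywhere, and
$$
\Psi(y)\le\mathrm{OPT}+O(\kappa^3m). \tag{3}
$$

Define the local objective
$$
f_v(x)=\kappa\|x\|^2+\frac1D\sum_{w\in N_H(v)}(\langle x,y_w\rangle+\rho)^2,
$$
and put $e_v=\max_{\|x\|\le1}|\hat f_v(x)-f_v(x)|$. This error has three sources.

- Given $s$ with all $\|s_w\|\le2$, the unclipped summands of $\widehat Q_v$ are independent. They have means $(s_w,1)(s_w,1)^\top$ and expected squared Frobenius norms $O(\kappa^{-24})$. Their fluctuation contributes $O(\kappa^{-12}/\sqrt D)=O(\kappa^{13})$ in expectation.
- The matrix $W_v$ contributes $O(r\kappa^{12})=O(\kappa^5)$ in expectation.
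- Replacing $s$ by $y$ contributes $O(\kappa^3)$.

Hence $\mathbb E[e_v\mathbf 1_{\mathcal G}]=O(\kappa^3)$.

We now show that $b$ is close to $y$. Put $p_v=b_v-y_v$ and $S=\sum_v\|p_v\|^2$. By the choice of $b_v$, we have $f_v(b_v)\le f_v(y_v)+2e_v+\kappa^3$. The function $f_v$ is $2\kappa$-strongly convex and $\nabla f_v(y_v)=\nabla_v\Psi(y)$. Summing over $v$ gives
$$
\langle\nabla\Psi(y),p\rangle\le-\kappa S+\sum_v(2e_v+\kappa^3).
$$
Along the segment from $y$ to $b$, the square belonging to edge $vw$ has second derivative at most $8(\|p_v\|^2+\|p_w\|^2)$. So $\Psi$ has second derivative at most $10S$ along it. Taylor's theorem gives
$$
\mathrm{OPT}\le\Psi\Big(y+\frac\kappa{10}p\Big)\le\Psi(y)-\frac{\kappa^2}{20}S+\frac{\kappa}{10}\sum_v(2e_v+\kappa^3).
$$
With (3), this yields $\mathbb E[S\mathbf 1_{\mathcal G}]=O(\kappa m)$.

Finally, $|\langle b_v,b_w\rangle-\langle y_v,y_w\rangle|\le\|p_v\|+\|p_w\|$. On $\mathcal G$, the sum in the lemma is therefore at most $3D(\Psi(y)+S)$, and $\Psi(y)=O(\kappa m)$ by (3). ∎

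**Lemma 3.6.** After Split$(D)$ and the following Trim, at least $m/4$ vertices remain active in expectation. Moreover, $B=O\big((1+\alpha\ln D)(D/D^+)^\alpha\big)$.

*Proof.* Given $b$, the $B$ test values of a vertex are independent standard normals. It survives rounding with probability at least $1-1/e>1/2$.

Call an edge $vw$ *bad* if $\langle b_v,b_w\rangle>-\rho+\gamma$. By Lemma 3.5, the expected number of bad edges is $O(\sqrt\kappa\,mD)$. For any other edge, the sum of its two test values at index $i$ has variance at most $2(1-\rho+\gamma)$. Both values reach $\tau$ with probability at most
$$
\exp\Big(-\frac{\tau^2}{1-\rho+\gamma}\Big)=e^{-\tau^2/2}e^{-\tau^2/(2a)}=e^{-\tau^2/2}\sqrt\kappa .
$$
The Gaussian tail estimate gives $B=O((1+\tau)e^{\tau^2/2})$. By a union bound over $i$, the expected number of surviving edges is $O((1+\tau)\sqrt\kappa\,mD)$. Choose $c_1\ge1$ so that this is at most $mD^+/16$. In expectation, at most $m/4$ vertices then have degree above $D^+/2$, and only these can be trimmed.

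For the second claim, $a=\alpha+O(\gamma)$ and $\gamma\ln(1/\kappa)=O(1)$. Thus $e^{\tau^2/2}=O(\kappa^{-\alpha/2})$ and $(1+\tau)^2=O(1+\alpha\ln D)$. Substituting $\kappa^{-1/2}=c_1(1+\tau)D/D^+$ gives the bound. ∎

**Theorem 3.7.** Let $G$ be $\chi$-colorable and $d$-inductive. With probability at least $1-3/n$, the numbers of labels and colors used by Algorithm 2 are at most
$$
d^{\,1-2/\chi}\cdot2^{O((\log\log d)^2)}\cdot\big(\log(n/\delta)/\epsilon\big)^{O(1)} .
$$
For $\chi=2$, they are at most $(\log(n/\delta)/\epsilon)^{O(1)}$.

*Proof.* At most a quarter of the vertices of $G[U]$ have degree above $8d$, so the first Trim of a pass keeps at least three quarters of $U$. By Lemma 3.6, each pass removes an expected fraction at least $4^{-\ell-1}$ of $U$. After $\Gamma$ passes, $\mathbb E|U|\le1/n$.

The number of labels available in one pass is the product of the values of $B$. The ratios $D/D^+$ telescope, so this product is at most
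$$
(16d)^\alpha\cdot\big(O(1+\alpha\ln(16d))\big)^{\ell}.
$$
This is $d^\alpha2^{O((\log\log d)^2)}$ in general, and polylogarithmic when $\alpha=0$. The number of passes is polylogarithmic.

Since $\chi(H^*)\le D_*+1$, Theorem 3.3 shows that Step 3 colors every vertex except with probability at most $1/n+e^{-2\Lambda}\le2/n$. It multiplies the palette by at most $\lceil D_*^3\rceil$. ∎

## 4 Lower Bounds

**Theorem 4.1.** Let $0<\epsilon\le1/10$, $0\le\delta\le n^{-2}$ and $2\le\chi\le n$. Suppose a jointly $(\epsilon,\delta)$-node-private algorithm properly colors every $\chi$-colorable $n$-vertex graph with at most $C$ distinct colors, with probability at least $9/10$.

1. With $K=\ln(1/\delta)/\epsilon$,
$$
C=\Omega\Big(\min\Big\{n,\ \chi K\Big(1+\frac{\log(n/\chi)}{\log K}\Big)\Big\}\Big).
$$
For $\delta=0$, this reads $C=\Omega(n)$.
2. If $n\ge\chi\epsilon^{-5}$, then $C=\Omega\big(\chi\epsilon^{-2}/\log^3(1/\epsilon)\big)$.

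A clique gives $C\ge\chi$. We may therefore assume that $n/\chi$ is large in part 1 and that $\epsilon$ is small in part 2.

### 4.1 Reduction to bipartite graphs

Call $C_0$ *insufficient for $m$* if no jointly $(\epsilon,\delta)$-node-private algorithm properly colors every bipartite $m$-vertex graph with at most $C_0$ colors with probability at least $3/4$.

**Lemma 4.2.** Let $q=\lfloor\chi/2\rfloor$ and $qm\le n$. If $C_0$ is insufficient for $m$, then $C\ge qC_0/10$.

*Proof.* Each private algorithm has a vector of success probabilities, indexed by the bipartite $m$-vertex graphs. These vectors form a convex set. A separating hyperplane gives a distribution on graphs under which every private algorithm succeeds with probability at most $3/4$.

Draw $q$ graphs independently from it, add all edges between different copies, and pad with isolated vertices. The result is $\chi$-colorable. With the other copies fixed, the coloring of one copy is a jointly private algorithm for that copy. In expectation, at most $3q/4$ copies are therefore properly colored with at most $C_0$ colors.

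A proper coloring gives the copies disjoint palettes. If $C<qC_0/10$, that expectation would be at least $0.9\cdot0.9q>3q/4$. ∎

Below we relabel the input by a uniformly random permutation, run the algorithm, and undo the permutation. This preserves privacy and the success guarantee, and makes the algorithm equivariant under relabeling.

### 4.2 Dependence on $n$ and $\delta$

*Proof of Theorem 4.1(1).* Put $m=\lfloor n/q\rfloor$, $k=\min(\lfloor K/4\rfloor,\lfloor m/3\rfloor)$ and $s=k^7$. For large $m$ we have $k\ge4\ln m$.

Let $T_1$ be a single vertex. Let $T_j$ consist of a root joined to the roots of $s$ copies of $T_i$ for every $i<j$, so that $|T_j|=(1+s)^{j-1}$. Let $h$ be the largest integer with $3k\sum_{j\le h}|T_j|\le m$. Then $1\le h\le k$ and $h=\Omega(1+\log m/\log k)$.

For each $j\le h$, take $3k$ copies of $T_j$ and divide their roots into sets $R_j,A_j,B_j$ of size $k$. Add all edges between $A_j$ and $B_j$, and pad to $m$ vertices. The resulting graph $G$ is bipartite. Let $\mathcal E$ be the event that a private algorithm colors it properly with at most $C_0=hk/40$ colors. We show that $\Pr[\mathcal E]=o(1)$ as $m\to\infty$.

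*Different levels use disjoint colors.* Fix $w\in R_i$ and $u\in R_j$ with $i<j$. Let $S$ consist of $w$ and the $s$ children of $u$ that are roots of copies of $T_i$. If $\mathcal E$ holds and $c(w)=c(u)$, then $S$ carries at most $C_0$ colors and the color of $w$ is unique in $S$.

This last event does not involve $c(u)$. In $G^u$, the vertices of $S$ are roots of isomorphic components, so their colors are exchangeable and the event has probability at most $C_0/(s+1)$. In $G$, it has probability at most $e^\epsilon C_0/(s+1)+\delta$.

There are at most $k^4$ pairs $(w,u)$. If there are any, then $m\ge s$ and so $\delta\le k^{-14}$. The total probability is $O(1/k)$.

*Each level uses many colors.* Suppose the coloring is proper and $|c(R_j)|\le k/40$. The sets $c(A_j)$ and $c(B_j)$ are disjoint. So for one of the two sides, say $A_j$, the following event holds: some set of at most $k/40$ colors covers at least $k/2$ vertices of $R_j$ and no vertex of $A_j$.

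Delete the edges between $A_j$ and $B_j$. In the new graph, the colors on $R_j\cup A_j$ are exchangeable. Given their multiset, there are at most $\sum_{i\le k/40}\binom{2k}{i}\le(80e)^{k/40}$ candidate color sets. Each witnesses the event with probability at most $2^{-k/2}$. The event thus has probability at most $e^{-0.21k}$.

All deleted edges meet $B_j$, and the event involves no color in $B_j$. Apply Lemma 2.2(3), changing one vertex of $B_j$ at a time. The probability in $G$ is at most
$$
e^{\epsilon k}(e^{-0.21k}+k\delta)\le e^{-0.11k}+k\delta^{3/4}.
$$
Summed over both sides and all $j$, this is $o(1)$, since $h\le k$, $hk\le m$ and $\delta\le m^{-2}$.

Outside these exceptional events, $\mathcal E$ would give $h$ disjoint sets $c(R_j)$ with more than $k/40$ colors each, which is impossible. So $C_0$ is insufficient for $m$. If $k=\lfloor m/3\rfloor$, Lemma 4.2 gives $C=\Omega(n)$. Otherwise it gives $C=\Omega(\chi Kh)$. ∎

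### 4.3 Dependence on $\epsilon$

With few colors, the color of a high-degree vertex in a random bipartite graph reveals its side. The color of an isolated vertex does not. We show that privacy limits how quickly this can change as the degree grows.

*Proof of Theorem 4.1(2).* Choose an even $m$ with $\epsilon^{-5}\le m\le n/q$. For a small constant $c_2>0$, put
$$
C_0=\lfloor c_2\epsilon^{-2}/\ln^3(1/\epsilon)\rfloor,\qquad k=2000\,C_0\ln(10^7C_0),\qquad L=\ln(10k).
$$
Suppose that $C_0$ is not insufficient for $m$, and take an equivariant algorithm witnessing this.

Split the vertices into halves $X$ and $Y$. Give every vertex an independent uniform sign $\sigma_v$. Set $\theta_v=1$ on $Y$. On $X$, draw the $\theta_v$ independently with density $1/(\theta L)$ on $[1/(10k),1]$. Draw independent edge indicators $x_{uv}$ with means
$$
p_{uv}=\mathbf 1[\sigma_u\ne\sigma_v]\,\theta_u\theta_v\,k/m\le1/2 .
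$$
The graph is bipartite. Fix $Z\subset Y$ of size $100C_0-1$. For $v\in X$, define
$$
\phi_v=\sigma_v\cdot\operatorname{sgn}\Big(\sum_{w\in Z:\,c(w)=c(v)}\sigma_w\Big),\qquad F(\theta)=\mathbb E[\phi_v\mid\theta_v=\theta].
$$

*Small weight.* The graph $G^v$ and the other signs are independent of $\sigma_v$, so $\phi_v$ has mean zero when the algorithm is run on $G^v$. At $\theta_v=1/(10k)$, we have $G=G^v$ with probability at least $0.9$. Hence $F(1/(10k))\le0.2$.

*Full weight.* Condition on $\theta_v=1$, so that the vertices of $Y'=Y\cup\{v\}$ are exchangeable. Call a pair (color, sign) *common* if at least $m/(2000C_0)$ vertices of $Y'$ have it. When the algorithm succeeds, at most a $0.002$ fraction of $Y'$ have uncommon pairs.

Call $w\in Y'$ *exposed* if there is a common pair $(a,-\sigma_w)$ such that no neighbor of $w$ has color $a$. This event does not involve $c(w)$. A coloring computed from $G^w$ is independent of the edges at $w$, given the signs and weights. Under that coloring, $w$ is exposed with probability at most $2000C_0e^{-k/(2000C_0)}=2\cdot10^{-4}$. By privacy, the probability under the true coloring is at most $0.001$.

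Call a vertex *typical* if its pair is common and it is not exposed. In a proper coloring, typical vertices of the same color have the same sign.

Let each vertex of $Z\cup\{v\}$ predict its sign by the majority among the other vertices of its color in that set. In a color class with $j$ atypical members, all typical members predict correctly unless the class has at most $2j+1$ members. So each class has at most $2j+1$ failures. By exchangeability,
$$
\Pr[\phi_v\ne1]\le\tfrac14+2(0.003)+0.01=0.266 .
$$
Thus $F(1)\ge0.46$.

*Fingerprinting.* Put $y_{uv}=(x_{uv}-p_{uv})/(1-p_{uv})\in[-1,1]$. Differentiating the law of the edges gives
$$
\theta F'(\theta)=\mathbb E\Big[\phi_v\sum_{u\ne v}y_{uv}\ \Big|\ \theta_v=\theta\Big].
$$
Integrate against the density of $\theta_v$ and sum over $v\in X$. With $T_u=\sum_{v\in X\setminus\{u\}}\phi_vy_{uv}$, we obtain
$$
\sum_u\mathbb E\,T_u=\frac m{2L}\Big(F(1)-F\big(\tfrac1{10k}\big)\Big)\ge\frac m{8L}. \tag{4}
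$$

For $u\in Z$, we use $\mathbb E|y_{uv}|\le2k/m$ to get $\mathbb E\,T_u\le k$.

For $u\notin Z$, the variable $T_u$ does not involve $c(u)$. Define $T'_u$ in the same way, but with the coloring computed from $G^u$. Given the signs, the weights and that coloring, the $y_{uv}$ are independent, centered, and of variance at most $2k/m$. So $\mathbb E\,T'_u=0$ and $\mathbb E|T'_u|\le\sqrt k$. Applying privacy to the positive and negative parts, which are bounded by $m/2$, gives
$$
\mathbb E\,T_u\le\tfrac12(e^\epsilon-e^{-\epsilon})\sqrt k+\delta m\le2\epsilon\sqrt k+1/m .
$$

Combining these bounds with (4),
$$
\frac18\le2\epsilon L\sqrt k+\frac{L(100C_0k+1)}m .
$$
The first term on the right is $O(\sqrt{c_2})$ and the second is $O(\epsilon)$. For small $c_2$ and $\epsilon$ this is a contradiction. So $C_0$ is insufficient for $m$, and Lemma 4.2 completes the proof. ∎

## 5 Conclusion

When each vertex receives only its own color, a proper coloring can protect whole neighborhoods at a polylogarithmic cost in palette size. For fixed $\epsilon\le1/10$, $\delta=n^{-2}$ and $2\le\chi\le n^{1-\Omega(1)}$, the optimal factor over $\chi$ lies between $\Omega(\log^2n/\log\log n)$ and $O(\log^2n\log\chi)$. The Karger–Motwani–Sudan exponent is attainable in polynomial time under the same privacy guarantee.

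Our lower bounds establish the factors $\log(1/\delta)/\epsilon$ and $\epsilon^{-2}$ separately. We do not know whether $\log(1/\delta)/\epsilon^2$ is necessary, or whether the factor $\log\chi$ can be removed. It is also open whether coloring algorithms that branch on the neighborhood of a single vertex have efficient node-private counterparts.
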